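\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[bookmarksnumbered=true]{hyperref}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem*{keywords}{Keywords}
\newtheorem*{subjclass}{AMS MSC 2020}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Degenerate CLT with exponentially many atoms for products of random rank-one matrices with unit diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mariano and Panzo showed that the variance in their central limit theorem (CLT) for products of i.i.d.\ real $2\times2$ rank-one matrices with unit diagonal can vanish only for laws with one or two atoms. We determine how far this rigidity extends to $d\times d$ matrices of the same kind. Under the corresponding logarithmic second moment condition, zero variance still forces finite support, but the largest possible number of atoms has exact order $2^d/\sqrt d$. It is at least $\frac12\binom{d}{\lfloor d/2\rfloor}$ for every $d\geq2$, at most $\frac53\binom{d}{\lfloor d/2\rfloor}$ for all large $d$, and equal to $3$ and $6$ for $d=3$ and $d=4$. The examples are explicit and come from the bounded chambers of hyperplane arrangements. The upper bound combines polynomial interpolation with an inequality of Kupavskii and Weltge.
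\end{abstract}

\begin{keywords}
Products of random matrices; central limit theorem; nondegeneracy; singular matrices; constant spectral radius; hyperplane arrangements.
\end{keywords}

\begin{subjclass}
Primary 37H15, 60B20, 60F05; Secondary 52C35, 05D05.
\end{subjclass}

\section{Introduction}

\subsection{Rank-one matrices with unit diagonal}\label{sec:model}

Let $d\geq2$ and $\R_*=\R\setminus\{0\}$. For a column vector $x\in\R_*^d$ with coordinates $x(1),\dots,x(d)$, let $x^{-1}$ be the vector of reciprocals. This paper is about the products $S_n=Y_n\cdots Y_1$ of the random matrices
\begin{equation}\label{eq:Y}
Y_j=Y(x_j),\qquad Y(x)=x^{-1}x^{\mathsf T}=\left[\frac{x(l)}{x(k)}\right]_{k,l=1}^d,
\end{equation}
where the $x_j$ are i.i.d.\ random vectors in $\R_*^d$. The matrices $Y(x)$ are exactly the real $d\times d$ matrices of rank one with unit diagonal. Since $Y(x)=Y(y)$ if and only if $x$ and $y$ are proportional, we normalize the random vectors by $x_j(1)=1$.

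For $d=2$ and $x=(1,\xi)$ we get
\[
Y(x)=\left[\begin{array}{cc}1&\xi\\ \frac1\xi&1\end{array}\right].
\]
Up to a scalar factor, these matrices approximate the transfer matrices of a random Hill's equation in its unstable regime. Adams, Bloch, and Lagarias \cite{ABL} studied their Lyapunov exponent. Mariano and Panzo \cite{MP} proved a CLT for their products and found all the laws for which its variance vanishes.

\begin{prop}\label{prop:MP}
\emph{Mariano--Panzo \cite{MP}}\\
Let $d=2$ and $x_j=(1,\xi_j)$. Assume that $\log|\xi_1|$ is integrable and that $\log|1+\xi_2/\xi_1|$ is square integrable with mean $\lambda$. Then
\begin{equation}\label{eq:CLT}
\frac1{\sqrt n}\big(\log\|S_n\|-n\lambda\big)\stackrel{\mathcal L}{\to}N(0,\sigma^2)
\end{equation}
for some $\sigma^2\geq0$. The variance is zero exactly when $\xi_1$ is constant or takes two values whose ratio is $-3\pm2\sqrt2$.
\end{prop}

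Thus in dimension two, any three distinct matrices in the support guarantee a nondegenerate limit. We ask how many are needed in dimension $d$. It is not evident that any finite number will do, and none does if the diagonal $(1,1,1)$ is replaced by $(1,1,-1)$; see Example \ref{ex:indefinite}.

\subsection{Zero variance for products of random matrices}

For invertible matrices with an exponential moment, strong irreducibility and proximality imply $\sigma^2>0$ by the work of Le Page \cite{LePage}. Barrientos and Malicet \cite[Proposition 1.1]{BM} have recently characterized $\sigma^2=0$ for such matrices with these two hypotheses replaced by simplicity of the top Lyapunov exponent. Neither result applies to \eqref{eq:Y}.

For singular matrices, the closest work is that of Benson, Gould, Mariano, Newcombe, and Vaidman \cite{BGMNV}. They extend the CLT of \cite{MP} to general singular $2\times2$ matrices, describe zero variance by a coboundary equation, and derive an algebraic constraint when the law has an atom. Limit theorems for $2\times2$ products with both singular and invertible factors appear in \cite{DDGK}.

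The deterministic counterpart of zero variance is a matrix semigroup with constant spectral radius. These have been studied by Omladi\v c and Radjavi \cite{OR} and by Protasov and Voynov \cite{PV}. The latter classify the nonnegative and the low-dimensional ones, and point to singular matrices as the obstacle to a general classification. We know of no earlier result on the size of the support of a zero variance law for \eqref{eq:Y} when $d\geq3$.

\subsection{Centers of hyperplane arrangements}\label{sec:centers}

A law with $N$ atoms has about $Nd$ free parameters, while zero variance turns out to impose about $N^2$ equations. This suggests that $N$ should be at most linear in $d$. It is in fact exponential, because the equations hold automatically on certain classical point configurations.

Let $H$ be an affine subspace of $\R^d$. The coordinate hyperplanes cut $H$ into \emph{chambers}, the components of $H\cap\R_*^d$. A \emph{center} of $H$ is a critical point of the function
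\[
\Phi(u)=\sum_{k=1}^d\log|u(k)|,\qquad u\in H\cap\R_*^d.
\]
Each bounded chamber contains one center, and the unbounded chambers contain none. These points were studied by Varchenko \cite{V95}, and they are known in linear programming as analytic centers; see \cite{DSV}. We show that every law on the centers of one subspace has zero variance, and that every zero variance law with nearly the maximal number of atoms is assembled from boundedly many such configurations.

Section \ref{sec:main} contains the statements. Section \ref{sec:prelim} collects the tools, including the constructions and the interpolation lemma behind the upper bound. The theorems are deduced in Section \ref{sec:proofs}, and Section \ref{sec:examples} gives explicit examples.

\section{Main results}\label{sec:main}

We prove three things:
\begin{enumerate}
\item Zero variance is equivalent to an algebraic condition on the support, which forces the support to be finite (Theorem \ref{thm:criterion}).
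\item The largest number of atoms has order $2^d/\sqrt d$ (Theorem \ref{thm:main}). This is the principal result.
\item Supports of this order of magnitude are unions of boundedly many sets of centers (Theorem \ref{thm:structure}).
\end{enumerate}

For $u,v\in\R^d$ and $x,y\in\R_*^d$, put
\[
\langle u,v\rangle=\frac1d\sum_{k=1}^du(k)v(k),\qquad
f(x,y)=\langle x,y^{-1}\rangle=\frac1d\sum_{k=1}^d\frac{x(k)}{y(k)}.
\]
Call a nonempty set $X\subset\R_*^d$ \emph{balanced} if no two of its elements are proportional and
\[
f(x,y)\in\{-1,1\}\quad\text{for all }x,y\in X.
\]
Call it \emph{flat} if $f(x,y)=1$ for all $x,y\in X$. Flat sets are balanced, because $f(cy,y)=c$. We do not normalize the first coordinate of the elements of $X$, and we write $Y(X)=\{Y(x):x\in X\}$.

\begin{thm}\label{thm:criterion}
For the matrices \eqref{eq:Y}, let $L_j=\log|f(x_{j+1},x_j)|$ and assume that
\begin{equation}\label{eq:moment}
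\E\left[L_1^2\right]<\infty.
\end{equation}
Then \eqref{eq:CLT} holds with
\[
\lambda=\log d+\E[L_1],\qquad \sigma^2=\Var(L_1)+2\Cov(L_1,L_2).
\]
We have $\sigma^2=0$ if and only if the support of $Y_1$ is $Y(X)$ for a balanced set $X$. In that case the support has at most $2^{d-1}$ points, $\lambda=\log d$, and almost surely $\sup_n\big|\log\|S_n\|-n\log d\,\big|$ is at most a deterministic constant. Moreover, every law supported on $Y(X)$ with $X$ balanced satisfies \eqref{eq:moment}.
\end{thm}

The CLT in Theorem \ref{thm:criterion} is obtained just as in \cite{MP,BGMNV}. The role of the theorem is to turn nondegeneracy into an extremal problem. Let $N(d)$ be the largest number of atoms of a law of $Y_1$ that satisfies \eqref{eq:moment} and has $\sigma^2=0$. Equivalently, $N(d)$ is the largest size of a balanced subset of $\R_*^d$. Write
\[
M_k=\binom{k}{\lfloor k/2\rfloor}\ \text{ for }k\geq0,\qquad M_k=0\ \text{ for }k<0.
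\]

\begin{thm}\label{thm:main}
The function $N(d)$ has the following properties.
\begin{enumerate}[label=\emph{\roman*.}]
\item $N(d)\geq2M_{d-2}\geq\frac12M_d$ for every $d\geq2$.
\item $N(d)\leq\frac53M_d$ for all sufficiently large $d$.
\item $N(2)=2$, $N(3)=3$, and $N(4)=6$.
\end{enumerate}
In particular, $N(d)\sqrt d/2^d$ is bounded away from $0$ and $\infty$.
\end{thm}

\begin{rem}
Under \eqref{eq:moment} and for large $d$, a support with more than $\frac53M_d$ points therefore guarantees $\sigma^2>0$, and no threshold below $\frac12M_d$ does. For $d=2$, the construction behind part i.\ gives precisely the two-point laws of Proposition \ref{prop:MP}; see Example \ref{ex:two}.
\end{rem}

\begin{rem}
We do not determine the sharp constant, nor whether $N(d)/M_d$ converges. The bound $2M_{d-2}$ is exceeded for $d=3$ and $d=4$, and we do not know whether it is the exact value for large $d$.
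\end{rem}

The last theorem identifies the source of large examples. It also solves the extremal problem exactly for flat sets, which correspond to the laws with $\tr S_n=d^n$ almost surely for all $n$; see Remark \ref{rem:trace}.

\begin{thm}\label{thm:structure}
\leavevmode
\begin{enumerate}[label=\emph{\roman*.}]
\item A nonempty set $X\subset\R_*^d$ is flat if and only if it consists of centers of a single affine subspace. The largest size of a flat set is $M_{d-1}$.
\item For each $\varepsilon>0$ there is a constant $K$, independent of $d$, with the following property. If \eqref{eq:moment} holds, $\sigma^2=0$, and $Y_1$ has at least $\varepsilon M_d$ atoms, then its support is a union of at most $K$ sets $Y(X_i)$ with each $X_i$ flat.
\end{enumerate}
\end{thm}

\section{Preliminary results}\label{sec:prelim}

\subsection{On block factors and binary scalar products}

We use two outside results. In the first, the limit theorem is the CLT for stationary $m$-dependent sequences \cite{HR,Diananda}, and the degeneracy criterion is a special case of a theorem of Janson \cite{Janson}.

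\begin{prop}\label{prop:block}
Let $\{x_j\}_{j\geq1}$ be i.i.d., and let $L_j=F(x_{j+1},x_j)$ be square integrable with mean $c$. Then $n^{-1/2}\sum_{j=1}^n(L_j-c)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\Var(L_1)+2\Cov(L_1,L_2)$. Furthermore, $\sigma^2=0$ if and only if $L_1=c+g(x_2)-g(x_1)$ almost surely for some square integrable $g$.
\end{prop}

The criterion can be checked directly. Put $g(x)=\E[F(x,x_1)]-c$ and $h(y)=\E[F(x_1,y)]-c$, and write $F(x,y)=c+g(x)+h(y)+R(x,y)$. Conditioning on $x_2$ gives $\Cov(L_1,L_2)=\E[g(x_2)h(x_2)]$, so that
\[
\sigma^2=\E\left[\big(g(x_1)+h(x_1)\big)^2\right]+\E\left[R(x_2,x_1)^2\right].
\]

\begin{prop}\label{prop:KW}
\emph{Kupavskii--Weltge \cite[Theorem 1]{KW}}\\
Suppose that $\mathcal A,\mathcal B\subset\R^m$ both span $\R^m$, and that $\alpha^{\mathsf T}\beta\in\{0,1\}$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Then $|\mathcal A|\,|\mathcal B|\leq(m+1)2^m$.
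\end{prop}

\subsection{Product form}

Since $x^{\mathsf T}y^{-1}=d\,f(x,y)$, multiplying out the factors \eqref{eq:Y} gives the $d$-dimensional version of the product formula in \cite{MP}:
\begin{equation}\label{eq:product}
S_n=d^{\,n-1}\Bigg(\prod_{j=1}^{n-1}f(x_{j+1},x_j)\Bigg)x_n^{-1}x_1^{\mathsf T}.
\end{equation}
The choice of matrix norm changes $\log\|S_n\|$ by a bounded amount, so we use the Hilbert--Schmidt norm for matrices and the Euclidean norm for vectors. Then
\begin{equation}\label{eq:lognorm}
\log\|S_n\|=(n-1)\log d+\sum_{j=1}^{n-1}L_j+\log\|x_n^{-1}\|+\log\|x_1\|.
\end{equation}

\subsection{Two constructions}

The first construction produces a large flat set. The second doubles it at the cost of one coordinate, and is modeled on the two-point laws of Proposition \ref{prop:MP}. Flatness in $\R_*^m$ is defined as above with $m$ in place of $d$, and we allow $m=1$.

\begin{lem}\label{lem:flat}
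Let $m\geq1$ and $t_1<\dots<t_m$. Put $T(t)=\prod_{k=1}^m(t-t_k)$, and let $\rho_1,\dots,\rho_{m-1}$ be the zeros of $T'$. For $I\subset\{1,\dots,m-1\}$, define
\[
x_I(k)=\prod_{i\in I}(t_k-\rho_i),\qquad 1\leq k\leq m.
\]
Then the vectors $x_I$ with $|I|=\lfloor(m-1)/2\rfloor$ form a flat subset of $\R_*^m$ of size $M_{m-1}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
By Rolle's theorem the $\rho_i$ are real, distinct, and different from the $t_k$. Hence $x_I\in\R_*^m$. Let $P_I(t)=\prod_{i\in I}(t-\rho_i)$. Different sets $I$ give different polynomials of degree less than $m$, and therefore different vectors $x_I$.

Let $|I|=|J|$, and let $J^c$ be the complement of $J$ in $\{1,\dots,m-1\}$. As $T'=mP_JP_{J^c}$, we have
\[
\frac1m\sum_{k=1}^m\frac{x_I(k)}{x_J(k)}=\sum_{k=1}^m\frac{P_I(t_k)P_{J^c}(t_k)}{T'(t_k)}.
\]
The polynomial $P_IP_{J^c}$ is monic of degree $m-1$. By the Lagrange interpolation formula, the right-hand side is its leading coefficient, which is $1$.
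\end{proof}

\begin{lem}\label{lem:double}
If $X'\subset\R_*^{d-1}$ is flat, then $\R_*^d$ contains a balanced set of size $2|X'|$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:double}]
Let $m=d-1$. The equation
\begin{equation}\label{eq:s}
(s+m)\left(\frac1s+m\right)=-d^2
\end{equation}
says that $s+1/s=-(d^2+m^2+1)/m$. This number is less than $-2$, so there is a real solution $s$. Put $\eta=d/(s+m)$ and
\[
X_1=\{(1,y):y\in X'\},\qquad X_2=\{(\eta s,\eta y):y\in X'\}.
\]
Since $\sum_ky(k)/y'(k)=m$ for all $y,y'\in X'$, both sets are flat. For $x\in X_1$ and $x'\in X_2$, the same identity and \eqref{eq:s} give
\[
f(x',x)=\frac{\eta(s+m)}d=1,\qquad f(x,x')=\frac{1/s+m}{\eta d}=-1.
\]
Proportional vectors would satisfy $f(x,x')f(x',x)=1$, so $x$ and $x'$ are not proportional. Hence $X_1\cup X_2$ is balanced and has $2|X'|$ elements.
\end{proof}

\subsection{The sign matrix of a balanced set}

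\begin{lem}\label{lem:finite}
A balanced subset of $\R_*^d$ has at most $2^{d-1}$ elements.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Suppose that the ratios $x(k)/y(k)$ all have the same sign. By the Cauchy--Schwarz inequality,
\[
f(x,y)f(y,x)=\frac1{d^2}\Bigg(\sum_{k=1}^d\left|\frac{x(k)}{y(k)}\right|\Bigg)\Bigg(\sum_{k=1}^d\left|\frac{y(k)}{x(k)}\right|\Bigg)\geq1,
\]
with equality only if $x$ and $y$ are proportional. So each of the $2^{d-1}$ pairs of opposite orthants contains at most one element of a balanced set.
\end{proof}

The \emph{sign matrix} of a balanced set $X$ is $\Sigma=[f(x,y)]_{x,y\in X}$. From now on, $r$ denotes its rank, so $1\leq r\leq d$. We let $p$ and $q$ be the numbers of its distinct rows and distinct columns, both counted up to sign. A \emph{row class} is a maximal subset of $X$ whose rows agree up to sign.

Two symmetries will be useful. Replacing an element $x$ by $-x$ changes none of $r$, $p$, $q$, $Y(X)$, or the partition into row classes. Also, $X^{-1}=\{x^{-1}:x\in X\}$ is balanced with sign matrix $\Sigma^{\mathsf T}$, because $f(x^{-1},y^{-1})=f(y,x)$.

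\begin{lem}\label{lem:pq}
For every balanced set, $pq\leq r2^{r-1}$ and $r\leq p,q\leq2^{r-1}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:pq}]
If $r=1$ then $p=q=1$, so let $r\geq2$. Multiply rows and columns of $\Sigma$ by signs to obtain a matrix $\widehat\Sigma$ whose first row and first column consist of ones. Two of its rows, or two of its columns, agree up to sign only if they are equal. Hence the $0/1$ matrix $Z$ with entries $(1-\widehat\Sigma_{xy})/2$ has $p$ distinct rows and $q$ distinct columns.

The rows of $Z$ together with the all-ones row span the row space of $\widehat\Sigma$. The all-ones row is not in the row space of $Z$, because the first column of $Z$ vanishes. So $Z$ has rank $r-1$, and $Z_{xy}=\alpha_x^{\mathsf T}\beta_y$ for two families of vectors that both span $\R^{r-1}$. They contain $p$ and $q$ distinct vectors respectively, and Proposition \ref{prop:KW} gives $pq\leq r2^{r-1}$. The inequalities $p,q\geq r$ are clear, and then $p,q\leq2^{r-1}$ follows.
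\end{proof}

\subsection{Interpolation on a row class}

The next lemma is the main step of the upper bound. We show that polynomials of low degree separate the points of a row class, and then that the condition $f=\pm1$ leaves few such polynomials independent. The determinants in Step 1 are an elementary form of the orthogonality of the Bethe vectors attached to distinct critical points; see Varchenko \cite{V06}.

\begin{lem}\label{lem:interpolation}
Let $X\subset\R_*^d$ be balanced.
\begin{enumerate}[label=\emph{\roman*.}]
\item After changing the signs of some elements of $X$, every row class is flat.
\item If $r=d-1$, then $|X|\in\{p,q\}$. If $r=d$, then $|X|=p=q$.
\item There is a family $\mathcal D$ of $q$ distinct subsets of $\{1,\dots,r-1\}$ such that
\begin{equation}\label{eq:key}
|X|\leq p\sum_{I\in\mathcal D}M_{d-r-|I|}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:interpolation}]
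Fix $z\in X$, and change signs so that $f(x,z)=1$ for all $x\in X$. Rows that agree up to sign are now equal. If $x$ and $y$ lie in the same row class, then $f(x,y)=f(y,y)=1$, which proves i.

Let $U$ and $V$ be the linear spans of $X$ and $X^{-1}$. The form $\langle\cdot,\cdot\rangle$ has rank $r$ on $U\times V$. Put
\[
W=U\cap V^\perp,\qquad a=\dim W=\dim U-r,\qquad b=\dim V-r.
\]
Since $W\subset V^\perp$, we have $a\leq d-\dim V$, that is,
\begin{equation}\label{eq:ab}
a+b\leq d-r.
\end{equation}
If $x$ and $y$ lie in the same row class, then $x-y\in W$. In particular, $a=0$ implies $|X|=p$. Applying this to $X^{-1}$ shows that $b=0$ implies $|X|=q$. Part ii.\ now follows from \eqref{eq:ab}.

To prove iii., set $\hat y=f(z,y)\,y^{-1}\in V$ for $y\in X$, so that $\hat y=\pm y^{-1}$. Let $\mathcal F$ be the space of functions on $X$ of the form $y\mapsto P(\hat y)$, where $P$ is a polynomial on $V$ of degree at most $a$.

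\medskip
\noindent\textbf{Step 1: every row class $C$ satisfies $|C|\leq\dim\mathcal F$}

If $a=0$, then both sides equal $1$. Otherwise let $u_1,\dots,u_a$ be a basis of $W$, and for $x\in C$ define
\[
P_x(v)=\det\left[\frac1d\sum_{k=1}^d\frac{u_i(k)\,u_j(k)\,v(k)}{x(k)}\right]_{i,j=1}^a,\qquad v\in V.
\]
This polynomial is homogeneous of degree $a$. Up to sign, $P_x(\hat y)$ is the determinant of the bilinear form
\[
Q_{x,y}(u,u')=\frac1d\sum_{k=1}^d\frac{u(k)\,u'(k)}{x(k)\,y(k)},\qquad u,u'\in W.
\]
The form $Q_{x,x}$ is positive definite, so $P_x(\hat x)\neq0$. If $y\in C$ and $y\neq x$, then $x-y$ is a nonzero vector of $W$, and for every $u\in W\subset V^\perp$,
\[
Q_{x,y}(u,x-y)=\langle u,y^{-1}\rangle-\langle u,x^{-1}\rangle=0.
\]
Hence $P_x(\hat y)=0$. The functions $y\mapsto P_x(\hat y)$ with $x\in C$ are therefore linearly independent.

\medskip
\noindent\textbf{Step 2: an upper bound on $\dim\mathcal F$}

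Choose $z_0=z,z_1,\dots,z_{r-1}\in X$ whose rows form a basis of the row space of $\Sigma$. The linear forms $\ell_i(v)=\langle z_i,v\rangle$ are independent on $V$. Complete them to a system of coordinates on $V$ by linear forms $h_1,\dots,h_b$. For every $y\in X$,
\begin{equation}\label{eq:cube}
\ell_0(\hat y)=1,\qquad \ell_i(\hat y)=f(z,y)f(z_i,y)\in\{-1,1\}\quad(1\leq i\leq r-1).
\end{equation}
Let $B\subset\{-1,1\}^{r-1}$ be the set of points $(\ell_1(\hat y),\dots,\ell_{r-1}(\hat y))$ with $y\in X$. A vector in the column space of $\Sigma$ is determined by its entries in the rows $z_0,\dots,z_{r-1}$. So two elements of $X$ give the same point of $B$ exactly when their columns agree up to sign, and $|B|=q$.

The monomials $\ell^I=\prod_{i\in I}\ell_i$ with $I\subset\{1,\dots,r-1\}$ span all functions on $\{-1,1\}^{r-1}$, and hence all functions on $B$. List them in order of nondecreasing degree, and discard each one that agrees on $B$ with a linear combination of earlier ones. The remaining monomials form a basis of the functions on $B$, so they are indexed by a family $\mathcal D$ of $q$ sets. On $B$, each polynomial of degree at most $j$ is a linear combination of the $\ell^I$ with $I\in\mathcal D$ and $|I|\leq j$.

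It follows from this and \eqref{eq:cube} that $\mathcal F$ is spanned by the products
\[
\ell^I\,h_1^{n_1}\cdots h_b^{n_b},\qquad I\in\mathcal D,\quad n_1+\dots+n_b\leq a-|I|,
\]
evaluated at $\hat y$. Counting them, and using \eqref{eq:ab} and the monotonicity of $M_k$, we obtain
\[
\dim\mathcal F\leq\sum_{I\in\mathcal D,\ |I|\leq a}\binom{a+b-|I|}{b}\leq\sum_{I\in\mathcal D}M_{d-r-|I|}.
\]
There are $p$ row classes, so the two steps give \eqref{eq:key}.
\end{proof}

Bounding each term of \eqref{eq:key} by $M_{d-r}$ would lose a factor of order $r$ in Lemma \ref{lem:pq}, and $r$ can be as large as $d$. What saves the argument is that most sets in a large family $\mathcal D$ have many elements.

\begin{lem}\label{lem:rank}
Define
\[
\gamma_r=\left(\frac{r^3}{16}\left(\frac{25}{32}\right)^{r-1}\right)^{1/4},\qquad
\kappa(d,r)=\max_{r\leq k\leq2r-1}\frac{2^kM_{d-k}}{M_d}.
\]
A balanced set $X\subset\R_*^d$ whose sign matrix has rank $r$ satisfies
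\begin{equation}\label{eq:rank}
|X|\leq\kappa(d,r)\,\gamma_r\,M_d\leq2\sqrt r\,\gamma_r\,M_d.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Passing to $X^{-1}$ if necessary, we may assume $p\leq q$. For the family $\mathcal D$ in \eqref{eq:key}, the Cauchy--Schwarz inequality gives
\[
\sum_{I\in\mathcal D}2^{-|I|}\leq q^{1/2}\Bigg(\sum_{I\subset\{1,\dots,r-1\}}4^{-|I|}\Bigg)^{1/2}=q^{1/2}\left(\frac54\right)^{(r-1)/2}.
\]
By Lemma \ref{lem:pq}, we have $pq^{1/2}\leq(pq)^{3/4}\leq(r2^{r-1})^{3/4}$. Hence
\begin{align*}
\frac{|X|}{M_d}&\leq\kappa(d,r)\,2^{-r}\,p\sum_{I\in\mathcal D}2^{-|I|}\\
&\leq\kappa(d,r)\,2^{-r}\left(r2^{r-1}\right)^{3/4}\left(\frac54\right)^{(r-1)/2}=\kappa(d,r)\,\gamma_r.
\end{align*}

For the second inequality we use the standard estimates
\[
\frac{2^k}{\sqrt{2(k+1)}}\leq M_k\leq\frac{2^k}{\sqrt{k+1}},\qquad k\geq0.
\]
They hold because $2^{-k}M_k=c_{\lceil k/2\rceil}$ with $c_j=4^{-j}\binom{2j}j$, where $(2j+1)c_j^2$ decreases from $1$ at $j=0$ and $4jc_j^2$ increases from $1$ at $j=1$. For $0\leq k\leq d$ we have $d+1\leq(k+1)(d-k+1)$, and therefore
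\[
\frac{2^kM_{d-k}}{M_d}\leq\sqrt{\frac{2(d+1)}{d-k+1}}\leq\sqrt{2(k+1)}.
\]
The left-hand side vanishes for $k>d$. Thus $\kappa(d,r)\leq2\sqrt r$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:criterion}}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The last two terms of \eqref{eq:lognorm} are finite random variables whose laws do not depend on $n$. After division by $\sqrt n$, they tend to $0$ in probability. Proposition \ref{prop:block} then gives \eqref{eq:CLT} with the stated $\lambda$ and $\sigma^2$.

Let $\mu$ be the law of $x_1$, and let $\Omega$ be its support in $\{1\}\times\R_*^{d-1}$. The support of $Y_1$ is $Y(\Omega)$. Suppose that $\sigma^2=0$. By Proposition \ref{prop:block},
\[
\log|f(x,y)|=c+g(x)-g(y)\quad\text{for }\mu^{\otimes2}\text{-almost every }(x,y).
\]
Adding three such identities gives
\begin{equation}\label{eq:triple}
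|f(x,y)f(y,z)f(z,x)|=e^{3c}
\end{equation}
for $\mu^{\otimes3}$-almost every triple. By continuity, \eqref{eq:triple} holds for all $x,y,z\in\Omega$. Taking $x=y=z$ shows that $c=0$. Taking $y=z$ then shows that $|f(x,z)f(z,x)|=1$.

Fix $z\in\Omega$, and put $\tilde x=f(z,x)\,x$ for $x\in\Omega$. Then
\[
|f(\tilde x,\tilde y)|=\frac{|f(z,x)f(x,y)|}{|f(z,y)|}=|f(z,x)f(x,y)f(y,z)|=1.
\]
Distinct points of $\Omega$ are not proportional, so $X=\{\tilde x:x\in\Omega\}$ is balanced. Also $Y(X)=Y(\Omega)$.

Conversely, suppose that $Y_1$ is supported on $Y(X)$ with $X$ balanced. By Lemma \ref{lem:finite}, the set $\Omega$ has at most $2^{d-1}$ points. For each $x\in\Omega$ there is a scalar $\theta(x)\neq0$ with $x/\theta(x)\in X$, and hence
\[
L_j=\log|\theta(x_{j+1})|-\log|\theta(x_j)|\quad\text{almost surely}.
\]
This gives \eqref{eq:moment}, $\sigma^2=0$, and $\lambda=\log d$. The sum in \eqref{eq:lognorm} telescopes, so $\log\|S_n\|-n\log d$ almost surely lies in a finite set that does not depend on $n$.
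\end{proof}

\begin{rem}\label{rem:trace}
By \eqref{eq:product},
\[
\tr S_n=d^{\,n}f(x_1,x_n)\prod_{j=1}^{n-1}f(x_{j+1},x_j),
\]
and this expression is unchanged when the $x_j$ are rescaled. So balanced sets give $|\tr S_n|=d^n$, and flat sets give $\tr S_n=d^n$. The converses follow by taking $n=3$ and repeating the argument after \eqref{eq:triple}, with and without absolute values. Consequently, $N(d)$ is also the largest size of a family of matrices $d^{-1}Y(x)$ all of whose products have spectral radius $1$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:criterion}, we need only estimate the sizes of balanced sets.

\medskip
\noindent\textbf{Part i: the lower bound}

Lemma \ref{lem:flat} with $m=d-1$ gives a flat subset of $\R_*^{d-1}$ of size $M_{d-2}$. Lemma \ref{lem:double} turns it into a balanced subset of $\R_*^d$ of size $2M_{d-2}$. Pascal's rule gives $M_{k+1}\leq2M_k$ for $k\geq0$, so $2M_{d-2}\geq\frac12M_d$.

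\medskip
\noindent\textbf{Part ii: the upper bound}

The ratio $\gamma_{r+1}^4/\gamma_r^4=\frac{25}{32}(1+\frac1r)^3$ exceeds $1$ exactly when $r\leq11$. Thus for every $r$,
\[
\gamma_r^4\leq\gamma_{12}^4=108\left(\frac{25}{32}\right)^{11}<7.15<1.64^4.
\]
Since $\gamma_r$ decays exponentially, there is an absolute constant $r_0$ such that $2\sqrt r\,\gamma_r\leq1$ for $r>r_0$. By \eqref{eq:rank}, a balanced set with $r>r_0$ has at most $M_d$ elements.

As $M_{k+1}/M_k\to2$, we have $\kappa(d,r)\to1$ when $d\to\infty$ with $r$ fixed. So for all large $d$, the inequality $\kappa(d,r)\leq1.01$ holds for every $r\leq r_0$. For these ranks, \eqref{eq:rank} gives $|X|\leq1.01\cdot1.64\,M_d<\frac53M_d$.

\medskip
\noindent\textbf{Part iii: small dimensions}

Examples \ref{ex:two}, \ref{ex:three}, and \ref{ex:four} below give the lower bounds. For the upper bounds, Lemmas \ref{lem:pq} and \ref{lem:interpolation} yield
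\[
|X|\leq
\begin{cases}
M_{d-1}&\text{if }r=1,\\
2\,(M_{d-2}+M_{d-3})&\text{if }r=2,\\
2^{d-2}&\text{if }r=d-1,\\
\sqrt{d\,2^{d-1}}&\text{if }r=d.
\end{cases}
\]
In the first case $p=q=1$ and $\mathcal D=\{\emptyset\}$. In the second, $p=q=2$ and $\mathcal D=\{\emptyset,\{1\}\}$. The last two cases use part ii.\ of Lemma \ref{lem:interpolation}. Listed by rank $r=1,\dots,d$, the resulting integer bounds are $1,2$ for $d=2$, then $2,2,3$ for $d=3$, and $3,6,4,5$ for $d=4$.

\medskip
Finally, $M_d$ has order $2^d/\sqrt d$ and $N(d)$ is finite for each $d$, so parts i.\ and ii.\ imply the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The gradient of $\sum_k\log|u(k)|$ at $y$ is $y^{-1}$. Hence $y\in H\cap\R_*^d$ is a center of $H$ if and only if $\langle u-y,y^{-1}\rangle=0$ for all $u\in H$, or equivalently,
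\begin{equation}\label{eq:center}
\langle u,y^{-1}\rangle=1\quad\text{for all }u\in H.
\end{equation}
Taking $u$ to be another center shows that every nonempty set of centers of $H$ is flat. Conversely, if $X$ is flat and $H$ is its affine hull, then each $y\in X$ satisfies \eqref{eq:center}. A flat set has $r=p=q=1$, so \eqref{eq:key} bounds its size by $M_{d-1}$. Lemma \ref{lem:flat} with $m=d$ attains this bound. This proves i.

In the setting of ii., the support is $Y(X)$ for a balanced set $X$ with $|X|\geq\varepsilon M_d$. Then $2\sqrt r\,\gamma_r\geq\varepsilon$ by \eqref{eq:rank}, so $r$ is at most a constant $r_\varepsilon$ that depends only on $\varepsilon$. By Lemma \ref{lem:pq}, there are at most $K=2^{r_\varepsilon-1}$ row classes. By Lemma \ref{lem:interpolation}, they become flat after sign changes, which do not affect $Y(X)$.
\end{proof}

\section{Examples}\label{sec:examples}

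Each of the first four examples describes a balanced set $X$. By Theorem \ref{thm:criterion}, every choice of probabilities on $Y(X)$ gives $\lambda=\log d$ and $\sigma^2=0$.

\begin{example}\label{ex:two}
\emph{Two atoms in dimension two}\\
Apply Lemma \ref{lem:double} to $X'=\{1\}$. Equation \eqref{eq:s} becomes $s+1/s=-6$, so $s=-3\pm2\sqrt2$. The two matrices are $Y((1,1))$ and $Y((1,1/s))$, as in Proposition \ref{prop:MP}.
\end{example}

\begin{example}\label{ex:three}
\emph{Three atoms in dimension three}\\
Let $t=-2+\sqrt3$, so that $t+1/t=-4$, and let
\[
X=\{(t,1,1),\ (1,t,1),\ (1,1,t)\}.
\]
For distinct $x,y\in X$ we have $f(x,y)=\frac13(t+1/t+1)=-1$.
\end{example}

\begin{example}\label{ex:four}
\emph{Six atoms in dimension four}\\
Let $\omega=1+\sqrt2$, so that $\omega^2=2\omega+1$. Consider the mutually orthogonal vectors
\[
\mathbf 1=(1,1,1,1),\qquad u=(\omega,1,-\omega,-1),\qquad u'=(1,-\omega,-1,\omega),
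\]
and put
\[
X=\left\{u-\tau\mathbf 1,\ u'-\tau\mathbf 1\ :\ \tau\in\{0,\pm\sqrt{\omega+1}\,\}\right\}.
\]
These six vectors have no zero coordinate, and no two are proportional. For $v=(u-\tau\mathbf 1)^{-1}$ we compute
\[
\langle\mathbf 1,v\rangle=\frac\tau2\left(\frac1{\omega^2-\tau^2}+\frac1{1-\tau^2}\right),\qquad
\langle u',v\rangle=\frac\omega2\left(\frac1{\omega^2-\tau^2}-\frac1{1-\tau^2}\right).
\]
For $\tau=0$ these equal $0$ and $-1$. For $\tau^2=\omega+1$ the two denominators are $\omega$ and $-\omega$, so they equal $0$ and $1$. In both cases $\langle u,v\rangle=1+\tau\langle\mathbf 1,v\rangle=1$. Hence $f(x,u-\tau\mathbf 1)=\pm1$ for every $x\in X$. A cyclic shift of the coordinates fixes $\mathbf 1$ and sends $u$ to $u'$ and $u'$ to $-u$. It follows that $f(x,u'-\tau\mathbf 1)=\pm1$ as well.
\end{example}

\begin{example}\label{ex:chebyshev}
\emph{Chebyshev nodes}\\
If the $t_k$ in Lemma \ref{lem:flat} are the zeros of a Chebyshev polynomial, then up to the order of the coordinates,
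\[
x_I(k)=\prod_{i\in I}\left(\cos\frac{(2k-1)\pi}{2m}-\cos\frac{i\pi}m\right),\qquad1\leq k\leq m.
\]
With $m=d-1$ and Lemma \ref{lem:double}, this gives a closed form for a balanced set of size $2M_{d-2}$. For $d=20$ it yields zero variance laws with $97240$ atoms, although the matrices \eqref{eq:Y} depend on only $19$ parameters.
\end{example}

\begin{example}\label{ex:indefinite}
\emph{A diagonal with both signs}\\
Finiteness of the support is not a property of all rank-one matrices with a fixed diagonal. Let $D$ be the diagonal matrix with entries $1,1,-1$, and let $x_j=(1,\xi_j,\xi_j)$ with the $\xi_j$ i.i.d.\ and uniform on $[1,2]$. The matrices $DY(x_j)$ have rank one, diagonal $(1,1,-1)$, and a nonatomic law. Since $x_{j+1}^{\mathsf T}Dx_j^{-1}=1$, the product of the first $n$ of them is $Dx_n^{-1}x_1^{\mathsf T}$. Its norm is bounded away from $0$ and $\infty$, so the limit in the CLT is degenerate.
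\end{example}

\begin{thebibliography}{99}

\bibitem{ABL}
F.~C. Adams, A.~M. Bloch, and J.~C. Lagarias.
Random Hill's equations, random walks, and products of random matrices.
In \emph{Recent Trends in Dynamical Systems}, 447--470. Springer, 2013.

\bibitem{BM}
P.~G. Barrientos and D.~Malicet.
Limit theorems for random matrix products with a simple top Lyapunov exponent.
arXiv:2610.12678, 2026.

\bibitem{BGMNV}
A.~Benson, H.~Gould, P.~Mariano, G.~Newcombe, and J.~Vaidman.
A central limit theorem with explicit Lyapunov exponent and variance for products of $2\times2$ random non-invertible matrices.
arXiv:2406.10364, 2024.

\bibitem{DSV}
J.~A. De Loera, B.~Sturmfels, and C.~Vinzant.
The central curve in linear programming.
\emph{Found. Comput. Math.}, 12:509--540, 2012.

\bibitem{Diananda}
P.~H. Diananda.
The central limit theorem for $m$-dependent variables.
\emph{Proc. Cambridge Philos. Soc.}, 51:92--95, 1955.

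\bibitem{DDGK}
P.~Duarte, M.~Dur\~aes, T.~Graxinha, and S.~Klein.
Random 2D linear cocycles II: statistical properties.
arXiv:2505.00146, 2025.

\bibitem{HR}
W.~Hoeffding and H.~Robbins.
The central limit theorem for dependent random variables.
\emph{Duke Math. J.}, 15:773--780, 1948.

\bibitem{Janson}
S.~Janson.
On degenerate sums of $m$-dependent variables.
\emph{J. Appl. Probab.}, 52:1146--1155, 2015.

\bibitem{KW}
A.~Kupavskii and S.~Weltge.
Binary scalar products.
\emph{J. Combin. Theory Ser. B}, 156:18--30, 2022. arXiv:2008.07153.

\bibitem{LePage}
\'E.~Le Page.
Th\'eor\`emes limites pour les produits de matrices al\'eatoires.
In \emph{Probability Measures on Groups (Oberwolfach, 1981)}, 258--303. Springer, 1982.

\bibitem{MP}
P.~Mariano and H.~Panzo.
CLT with explicit variance for products of random singular matrices related to Hill's equation.
\emph{Random Matrices Theory Appl.}, 11:2250018, 2022. arXiv:2012.02173.

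\bibitem{OR}
M.~Omladi\v c and H.~Radjavi.
Irreducible semigroups with multiplicative spectral radius.
\emph{Linear Algebra Appl.}, 251:59--72, 1997.

\bibitem{PV}
V.~Yu. Protasov and A.~S. Voynov.
Matrix semigroups with constant spectral radius.
\emph{Linear Algebra Appl.}, 513:376--408, 2017. arXiv:1407.6568.

\bibitem{V95}
A.~Varchenko.
Critical points of the product of powers of linear functions and families of bases of singular vectors.
\emph{Compositio Math.}, 97:385--401, 1995.

\bibitem{V06}
A.~Varchenko.
Bethe ansatz for arrangements of hyperplanes and the Gaudin model.
\emph{Mosc. Math. J.}, 6:195--210, 2006.

\end{thebibliography}

\end{document}
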